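# Tight Bounds on the Limiting Ranking Loss of AdaBoost.MR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schapire and Singer's AdaBoost.MR ranks the labels of an instance by minimizing an exponential loss over pairs of labels. It is known that the algorithm need not find an optimal ranking, even with unlimited data and an unrestricted weak learner. We determine how far from optimal it can be. If the best achievable ranking loss is at most $\delta$, then the worst-case limiting ranking loss of AdaBoost.MR is $(4\pi^2+o(1))/\ln^3(1/\delta)$ as $\delta\to0$. The upper bound holds for any number of labels. The lower bound comes from adding one bad example to a training set that can otherwise be ranked perfectly.

We then consider problems with few labels. For $3\le k\le\ln(1/\delta)$ labels, the worst case is $\delta^{1/(k-1)}/k^3$ up to absolute constants. Our analysis also gives tight rates for other pairwise losses, such as $\delta^{3/4}$ for the squared hinge loss.

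**Keywords:** Boosting algorithms, multi-label classification, ranking loss, noise, matrix balancing

## 1. Introduction

In multi-label ranking, each instance comes with a set of correct labels, and the learner must order the labels so that the correct ones come first. Its ranking loss is the fraction of pairs, one label correct and the other incorrect, that it puts in the wrong order. Schapire and Singer's (1999) AdaBoost.MR attacks this problem by minimizing an exponential upper bound on the ranking loss. If the data can be ranked perfectly and the weak hypotheses are rich enough, then the bound goes to zero. In this paper, we study what happens when the data can be ranked almost perfectly.

Suppose that some hypothesis has ranking loss $\delta$. Two questions arise. First, must AdaBoost.MR end with a small ranking loss, however many labels there are? Second, if so, how small? We show that the answer to the first question is yes, and we answer the second up to a factor of $1+o(1)$.

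It is known that the limiting loss can exceed $\delta$. Following Duchi, Mackey and Jordan (2010), Gao and Zhou (2013) showed that the usual convex pairwise losses are inconsistent for this problem. Dembczyński, Kotłowski and Hüllermeier (2012) showed that suitably weighted losses on single labels are consistent, while Wu et al. (2021) found that pairwise losses nevertheless often perform better in practice. None of this work determines the size of AdaBoost.MR's inconsistency. Struminsky, Lacoste-Julien and Osokin (2018) proposed measuring inconsistency quantitatively, and did so for a quadratic loss with restricted scores. Long and Servedio (2010) showed that noise can defeat convex boosting in binary classification. Their examples depend on restricting the weak hypotheses, whereas the effect studied here occurs with no restriction at all.

We begin with an upper bound. At a minimum of the exponential loss, the weights on pairs of labels form a circulation. We charge the avoidable mistakes to the part of this circulation that is due to noise, and then prove an inequality that limits how much of it can pass between labels with distant scores. This gives a bound of $(4\pi^2+o(1))/\ln^3(1/\delta)$.

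We next show that this bound is tight, including its constant. In fact, a single bad example among $m$ can raise the limiting training loss from zero to about $4\pi^2/\ln^3m$, although it raises the best achievable loss by at most $1/m$.

Finally, we find the corresponding rates for a family of other losses, and we determine how the worst case for AdaBoost.MR depends on the number of labels.

## 2. The Limiting Behavior of AdaBoost.MR

Let $\mathcal Y=\{1,\dots,k\}$, and let $D$ be a distribution over observations $(x,Y)$, where $Y$ is a nonempty proper subset of $\mathcal Y$. We identify a training set with its empirical distribution. We write $u_+=\max(u,0)$, and $[\![\cdot]\!]$ for the indicator of a predicate. For a hypothesis $f:\mathcal X\times\mathcal Y\to\mathbb R$ and a function $\phi$, define

$$\mathrm{loss}_\phi(f)=\mathrm E_{(x,Y)\sim D}\left[\frac{1}{|Y|\,|\mathcal Y-Y|}\sum_{a\notin Y,\ b\in Y}\phi\big(f(x,b)-f(x,a)\big)\right].$$

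The *ranking loss* $\mathrm{rloss}(f)$ is the case $\phi(u)=[\![u\le0]\!]$, and $\mathrm{opt}(D)$ denotes its minimum. The *exponential loss* is the case $\phi(u)=e^{-u}$. We call a sequence of hypotheses $f^1,f^2,\dots$ *minimizing* for $\phi$ if $\mathrm{loss}_\phi(f^T)$ tends to the infimum over all measurable hypotheses.

Apart from a factor of two in the scores, AdaBoost.MR is AdaBoost applied to this exponential loss. Suppose that it is run on a finite training set with a finite class of $[-1,+1]$-valued weak hypotheses, choosing on each round one of largest absolute correlation $r$ and giving it weight $\frac12\ln\frac{1+r}{1-r}$. Then the loss converges to its infimum over the span of the class (Collins, Schapire, & Singer, 2002). So if the class spans all functions of the training instances and labels, AdaBoost.MR produces a minimizing sequence. This is the only property of the algorithm that we use. Our lower bounds involve just one instance, so Schapire and Singer's oblivious hypotheses $h:\mathcal Y\to\{-1,+1\}$ suffice for them.

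Much of the analysis applies to other losses. We call $\phi$ *regular* if $\phi(u)=\int_u^\infty\psi$, where $\psi$ is nonnegative, continuous, nonincreasing and log-concave, and is scaled so that $\psi(0)=1$ and $\psi'(0)=-1$. Log-concavity gives $\psi(u)\le e^{-u}$, and also $\psi(du)\le\psi(u)^d$ for $u\ge0$ and $d\ge1$.

The quantity that we study is

$$R^\phi_k(\delta)=\sup\ \limsup_{T\to\infty}\ \mathrm{rloss}(f^T),$$

where the supremum is over all distributions with at most $k$ labels and $\mathrm{opt}(D)\le\delta$, and over all minimizing sequences. Let $R^\phi(\delta)=\sup_kR_k^\phi(\delta)$. We drop the superscript for the exponential loss.

### 2.1. *Separating signal from noise*

Fix an instance $x$ and write $f_a=f(x,a)$. Give each set $Y$ the weight $\nu(Y)=\Pr[Y\mid x]/(|Y|\,|\mathcal Y-Y|)$, and let

$$w(a,b)=\sum_{Y:\ a\notin Y,\ b\in Y}\nu(Y),\qquad p_a=\sum_{Y:\ a\in Y}\nu(Y).$$

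The conditional loss at $x$ is $\sum_{a,b}w(a,b)\phi(f_b-f_a)$. As observed by Dembczyński et al. (2012), $w(a,b)-w(b,a)=p_b-p_a$. Therefore

$$w(a,b)=(p_b-p_a)_++n(a,b),\tag{1}$$

where the *noise* $n(a,b)=\min\{w(a,b),w(b,a)\}$ is symmetric and nonnegative. We call any finite set of labels with weights of the form (1) a *system*. For a system, define

$$G=\sum_{a,b}(p_b-p_a)_+,\qquad N=\sum_{\{a,b\}}n(a,b),\qquad \mathrm{exc}(f)=\sum_{a,b}(p_b-p_a)_+[\![f_b\le f_a]\!],$$

where $\{a,b\}$ ranges over unordered pairs. We call $\mathrm{exc}(f)$ the *excess* of $f$. Allowing for ties, we have

$$\sum_{a,b}w(a,b)[\![f_b\le f_a]\!]\le2N+\mathrm{exc}(f).\tag{2}$$

For the system of an instance, $G+2N=1$. Every hypothesis has conditional ranking loss at least $N$, and sorting by $p$ attains this value. Thus, $\mathrm{opt}(D)$ is the expectation of $N$.

### 2.2. *Balanced hypotheses*

We regard $w(a,b)\psi(f_b-f_a)$ as a *flow* from $a$ to $b$, and we call $f$ *balanced* if the inflow at every label equals the outflow. This says that the gradient of the loss of the system vanishes, so by convexity the balanced vectors are exactly its minimizers. For the exponential loss, this is matrix balancing in the sense of Osborne (1960).

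**Example.** Take the exponential loss and a small $s>0$. Give the sets $\{1\}$, $\{2,3\}$ and $\{3\}$ weights proportional to $1$, $v$ and $(v-1)/s$, where $v=(2+1/s)/(2+s)$. Then $f=(0,0,\ln(1/s))$ is balanced. Labels 1 and 2 are tied, although label 2 is correct with probability about $s$, and label 1 with probability only about $2s^2$. The rare set $\{1\}$ has this much influence because it contradicts a very confident prediction about label 3. ■

A system need not have a minimizer. The next lemma shows that it is still enough to study balanced vectors.

LEMMA 1 *Let $\phi$ be regular and $\alpha,\beta\ge0$. Suppose that $\mathrm{exc}(f)\le\alpha N+\beta G$ whenever $f$ is balanced for a system with at most $k$ labels. Then $R^\phi_k(\delta)\le(2+\alpha)\delta+\beta$.*

**Proof:** The infimum of $\mathrm{loss}_\phi$ is the expectation of the conditional infima, since near-minimizers can be chosen measurably from $\mathbb Q^k$. Given a minimizing sequence, we can therefore pass to a subsequence that attains the upper limit of the ranking loss and is conditionally minimizing for almost every $x$. By Fatou's lemma, it suffices to bound the upper limit of the conditional ranking loss at such an $x$ by $(2+\alpha)N+\beta$.

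Fix $x$, and take a further subsequence that attains this upper limit and along which every difference $f^T_b-f^T_a$ converges in $[-\infty,\infty]$. Put two labels in the same class if their difference has a finite limit. If $a$ and $b$ are in different classes and $w(a,b)>0$, then $f_b^T-f_a^T\to+\infty$, since otherwise the loss would diverge. So such pairs are eventually ordered correctly, and their loss tends to zero.

Within each class, the limiting differences define a minimizer of the restricted system. Otherwise, adding a fixed vector to every $f^T$ on that class would bring the limiting loss below the infimum. Since $[\![u\le0]\!]$ is upper semicontinuous, we may apply Eq. (2) and the hypothesis to each class. Summing over the classes and using $G\le1$ completes the proof. ■

## 3. A Bound on the Ranking Loss

Throughout this section, $\phi$ is regular and $f$ is balanced for a system with $k$ labels. Let $\Delta_{ab}=|f_a-f_b|$. The noise between $a$ and $b$ carries a net flow

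$$B(a,b)=n(a,b)\big(\psi(-\Delta_{ab})-\psi(\Delta_{ab})\big)\ge0$$

from the label with the higher score to the one with the lower score. We call this the *backflow* of the pair.

### 3.1. *Charging mistakes to the backflow*

We first charge misordered pairs to imbalances at single labels. Coppersmith, Fleischer and Rudra (2006) used an argument of the same general kind to analyze ranking by number of wins.

LEMMA 2 $\ \mathrm{exc}(f)\le2\sum_{\{a,b\}}B(a,b)$.

**Proof:** Define

$$\Phi(q,t)=\sum_c\big[(q-p_c)_+\,\psi(t-f_c)-(p_c-q)_+\,\psi(f_c-t)\big].$$

Then $\Phi(p_a,f_a)$ is the net inflow at $a$ due to the first term of Eq. (1). It is cancelled by the noise, so $|\Phi(p_a,f_a)|\le\sum_cB(a,c)$. It remains to show that $\mathrm{exc}(f)\le\sum_a|\Phi(p_a,f_a)|$.

The function $\Phi$ is nonincreasing in $t$, and is continuous and piecewise linear in $q$. Since $\psi(u)\ge1$ for $u\le0$,

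$$\frac{\partial\Phi}{\partial q}(q,t)\ge|\{c:p_c<q,\ f_c\ge t\}|+|\{c:p_c>q,\ f_c\le t\}|.\tag{3}$$

The excess is the integral over $q$ of the number of pairs $(a,b)$ with $p_a<q<p_b$ and $f_b\le f_a$. Charge such a triple $(a,b,q)$ to $a$ if $\Phi(q,f_a)<0$. Otherwise $\Phi(q,f_b)\ge\Phi(q,f_a)\ge0$, and we charge it to $b$.

By Eq. (3), the total charge of the first kind to a label $a$ is at most

$$\int_{q>p_a:\ \Phi(q,f_a)<0}\frac{\partial\Phi}{\partial q}(q,f_a)\,dq\le\big(-\Phi(p_a,f_a)\big)_+.$$

Similarly, integrating over those $q<p_b$ with $\Phi(q,f_b)\ge0$, the total charge of the second kind to a label $b$ is at most $\Phi(p_b,f_b)_+$. Adding the charges gives the claim. ■

### 3.2. *Limiting the backflow between distant labels*

A little noise can carry a large backflow if it joins distant labels. However, this flow must climb back through all the intermediate scores, and correctly ordered pairs carry flow well only over short distances. We now make this precise.

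Let $K_c(t)=\frac12e^{-|t-f_c|}$, which is a probability density, and put

$$S(t)=\sum_cK_c(t),\qquad \bar p(t)=\frac{\sum_cp_cK_c(t)}{S(t)},\qquad U(t)=\int_{-\infty}^tS.$$

Thus $\bar p$ is a kernel regression of $p$ on $f$ (Nadaraya, 1964; Watson, 1964), and $U$ increases from $0$ to $k$. Suppose that $t$ is not one of the scores. Since $K_c'(t)=\mathrm{sign}(f_c-t)K_c(t)$, the quotient rule gives

$$2S(t)^2\,\bar p'(t)=\sum_{a,b:\ f_a<t<f_b}(p_b-p_a)\,e^{f_a-f_b}.\tag{4}$$

This identity holds for any vectors $p$ and $f$.

Because $f$ is balanced, no net flow crosses the level $t$. So the backflow $J(t)=\sum_{f_a<t<f_b}B(a,b)$ across this level satisfies

$$J(t)=\sum_{f_a<t<f_b}\big[(p_b-p_a)_+\psi(\Delta_{ab})-(p_a-p_b)_+\psi(-\Delta_{ab})\big]\le2S(t)^2\,\bar p'(t),\tag{5}$$

where we used Eq. (4) and the fact that $\psi(\Delta)\le e^{-\Delta}\le\psi(-\Delta)$ for $\Delta\ge0$.

LEMMA 3 *Let $I(a,b)$ be the integral of $U(k-U)/S^2$ over the interval between $f_a$ and $f_b$. Then*

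$$\frac1{\pi^2}\sum_{\{a,b\}}B(a,b)\,\Delta_{ab}^3\ \le\ \sum_{\{a,b\}}B(a,b)\,I(a,b)\ \le\ 2G.$$

**Proof:** The middle sum equals $\int J\,U(k-U)/S^2$, which is at most $2\int\bar p'\,U(k-U)$ by Eq. (5). Since $k-U(t)=\int_t^\infty S$, changing the order of integration gives

$$\begin{aligned}\int\bar p'\,U(k-U)&=\iint_{s<t}\big(\bar p(t)-\bar p(s)\big)S(s)S(t)\,ds\,dt\\&=\sum_{a,b}(p_b-p_a)\iint_{s<t}K_a(s)K_b(t)\,ds\,dt\ \le\ G.\end{aligned}$$

The last step holds because each double integral is a probability. This proves the second inequality.

For the first, let $v=S/\sqrt{U(k-U)}$. Then

$$\int_{-\infty}^\infty v=\int_0^k\frac{du}{\sqrt{u(k-u)}}=\pi.$$

Applying Hölder's inequality to $1=(v^{-2})^{1/3}v^{2/3}$ on the interval between $f_a$ and $f_b$ gives $\Delta_{ab}\le I(a,b)^{1/3}\pi^{2/3}$. ■

Now fix $M>0$. The pairs with $\Delta_{ab}<M$ have total backflow at most $\psi(-M)N$. By Lemma 3, the other pairs have total backflow at most $2\pi^2G/M^3$. Combining this with Lemmas 1 and 2, and using $\psi(-M)\ge1$, we have proved the following:

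THEOREM 1 *For every regular loss and all $\delta,M>0$,*

$$R^\phi(\delta)\le4\delta\,\psi(-M)+\frac{4\pi^2}{M^3}.$$

For the exponential loss, the choice $M=\ln(1/\delta)-4\ln\ln(1/\delta)$ gives

$$R(\delta)\le\frac{4\pi^2+o(1)}{\ln^3(1/\delta)}.\tag{6}$$

## 4. The Effect of One Bad Example

We next show that Eq. (6) is tight. The proofs above suggest how to build an example. Hölder's inequality is tight when $v$ is constant, which determines how the scores should be spaced. Lemma 2 is nearly tight when each end of the backflow drags one label just past a large cluster of others. We therefore choose the scores first and then solve for the data.

THEOREM 2 *For every sufficiently large $m$, there is a training set of $m$ examples, with a common instance and $O(\ln^2m)$ labels, that has the following properties.*

1. *One ordering of the labels ranks $m-1$ of the examples perfectly.*
2. *Every minimizing sequence for the exponential loss eventually has ranking loss at least $(4\pi^2-o(1))/\ln^3m$.*

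**Proof:** Fix $\varepsilon\in(0,1/4)$. Asymptotic notation refers to $m\to\infty$ with $\varepsilon$ fixed. Let

$$\Lambda=\ln m,\qquad k=2\lceil\Lambda^2\rceil,\qquad k_0=\lceil\varepsilon k\rceil,\qquad\theta(u)=\arccos(1-2u).$$

Writing $i'$ for the point of $[k_0,\,k+1-k_0]$ nearest to $i$, define

$$f_i=\sigma\,\theta\!\left(\frac{i'-1/2}{k}\right).$$

The first $k_0$ labels are tied, and so are the last $k_0$. The range of the scores is

$$\rho=f_k-f_1=\sigma\big(\pi-2\theta(\varepsilon)+o(1)\big).$$

We will choose $\sigma$ so that $\rho\in[\Lambda/2,2\Lambda]$, and our estimates are uniform over this interval. In particular, $\sigma=\Theta(\Lambda)$. Consecutive distinct scores differ by at least $2\sigma/k$ and at most $O(\sigma/k)$.

Let $L$ be the graph Laplacian given by

$$(Lp)_i=\sum_je^{-|f_i-f_j|}(p_i-p_j)=2S(f_i)\big(p_i-\bar p(f_i)\big).$$

Let $p$ be the solution with sum zero of $Lp=\mathbf e_k-\mathbf e_1$, where $\mathbf e_i$ is the $i$th unit vector. Summing these equations over the labels above a level $t\in(f_1,f_k)$ and using Eq. (4), we get $\bar p'(t)=1/(2S(t)^2)$. Moreover, $p_i=\bar p(f_i)$ for $1<i<k$, and by symmetry

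$$p_2-p_1=p_k-p_{k-1}=\frac1{2S(f_1)}.$$

Thus $p$ is nondecreasing. If we give the nested sets $V_i=\{i+1,\dots,k\}$ the weights $p_{i+1}-p_i$, then $w(i,j)=p_j-p_i$ for $i<j$, and these sets send one unit of flow from label $1$ to label $k$.

Call the pairs $(1,j)$ and $(k+1-j,k)$, for $2\le j\le k_0$, the *end pairs*. Since $2S(f_1)=k_0+O(k/\sigma)$, their total weight is

$$\frac{2(k_0-1)}{2S(f_1)}=2-o(1).\tag{7}$$

We next bound the total weight $G$. If $i(t)$ is the number of scores below $t$, then

$$G=\sum_ii(k-i)(p_{i+1}-p_i)=\int_{f_1}^{f_k}\frac{i(t)(k-i(t))}{2S(t)^2}\,dt+\frac{k-1}{S(f_1)}.$$

The last term is $O(1)$. Let $u(t)=(1-\cos(t/\sigma))/2$, so that $u'=\sqrt{u(1-u)}/\sigma$, and $i(t)=ku(t)+O(1)$ on $(f_1,f_k)$. Replacing $i'$ by $i$ in the definition of $f_i$ can only move scores away from such a $t$. Comparing the resulting Riemann sum with its integral, we find

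$$S(t)\ge\frac k2\int_0^{\pi\sigma}e^{-|t-s|}u'(s)\,ds-1=(1-o(1))\,k\,u'(t).$$

Here we used that $t$ is at distance $\Omega(\sigma)$ from $0$ and $\pi\sigma$, that $u'(t)=\Omega(1/\sigma)$ and $|u''|\le\sigma^{-2}$, and that $k/\sigma\to\infty$. Therefore

$$G\le(1+o(1))\frac{\sigma^2\rho}{2}=\frac{(1+o(1))\,\rho^3}{2(\pi-2\theta(\varepsilon))^2}.\tag{8}$$

To return the flow from label $k$ to label $1$, we use the bad example

$$Y^\circ=\{1\}\cup\{k/2+1,\dots,k-1\}.$$

Small corrections are needed to make the balance exact, to break the ties, and to obtain whole numbers of examples. These are carried out in Appendix A. There we choose $\rho=\Lambda+O(\ln\Lambda)$ and construct a training set consisting of $Y^\circ$ and $m-1$ copies of sets $V_i$, such that:

* each end pair $(i,j)$ has empirical weight $(1+o(1))(p_j-p_i)/G$;
* the exponential loss has a unique minimizer up to an additive constant, and this minimizer strictly reverses every end pair.

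The natural order ranks every $V_i$ perfectly. By convexity, every minimizing sequence converges to the unique minimizer, up to additive constants. By Eqs. (7) and (8), its ranking loss is eventually at least

$$\frac{4(\pi-2\theta(\varepsilon))^2-o(1)}{\Lambda^3}.$$

Letting $\varepsilon$ tend to zero sufficiently slowly with $m$ proves the theorem. ■

This training set has $\mathrm{opt}(D)\le1/m$. Taking $m=\lceil1/\delta\rceil$ and recalling Eq. (6), we obtain our main result.

COROLLARY 1 *As $\delta\to0$,*

$$R(\delta)=\frac{4\pi^2+o(1)}{\ln^3(1/\delta)}.$$

## 5. Using Other Pairwise Losses

Theorem 1 gives the right order of magnitude for every regular loss. To show this, we use a simpler example with equally spaced scores, which is constructed in Appendix B.

LEMMA 4 *Let $\phi$ be regular, let $k\ge3$, and suppose that $s=\psi(H)\in(0,1/100]$. Put $E=\sum_{d=1}^{k-2}\psi(-dH)$. Then there is a distribution with one instance and $k$ labels such that $\mathrm{opt}(D)=O(s/(k^2E))$, while some minimizer of $\mathrm{loss}_\phi$ strictly reverses a pair of weight $\Omega(s/k^3)$. The implied constants are absolute.*

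THEOREM 3 *Let $\phi$ be regular, and let $M>0$ solve $\delta M^3\psi(-M)=1$. Then $R^\phi(\delta)=\Theta(M^{-3})$ as $\delta\to0$, with constants depending only on $\phi$.*

**Proof:** The upper bound is immediate from Theorem 1. For the lower bound, fix $H$ with $\psi(H)=1/100$, and apply Lemma 4 with $k-2=\lceil CM\rceil$, where $C\ge2/H$. At least half of the terms of $E$ are then at least $\psi(-M)$. So

$$\mathrm{opt}(D)=O\!\left(\frac1{C^3M^3\psi(-M)}\right)=O(\delta/C^3),$$

which is at most $\delta$ for a large enough constant $C$. The minimizer has ranking loss $\Omega(k^{-3})=\Omega(M^{-3})$. ■

**Example.** For $q>1$, the loss $(1-u)_+^q$ is regular after rescaling, and $\psi(-M)=\Theta(M^{q-1})$. Its worst-case ranking loss is therefore $\Theta(\delta^{3/(q+2)})$. For the squared hinge loss, this is $\Theta(\delta^{3/4})$. ■

## 6. Dependence on the Number of Labels

We now return to the exponential loss. With few labels, a long interval of scores must contain wide gaps, and very little flow can climb across them. This leads to a better bound. In this section, $c$ and $C$ denote positive absolute constants whose values may change from line to line.

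LEMMA 5 *Let $f$ be balanced for a system with $k\ge3$ labels, let $\kappa=k-2$, and let $M\ge5k$. Then*

$$\mathrm{exc}(f)\le2e^MN+C\kappa^{-3}e^{-M/\kappa}\,G.$$

**Proof:** We may assume that $\mathrm{exc}(f)>0$. By Lemma 2, it suffices to show that the pairs with $\Delta_{ab}\ge M$ have total backflow at most $C\kappa^{-3}e^{-M/\kappa}G$.

Number the labels so that $f_1\le\dots\le f_k$, and let $d_i=f_{i+1}-f_i$. Call gap $i$ *wide* if $d_i\ge1$. Inside gap $i$ we have $S''=S$, so the derivative of $\sinh(t-f_i)/S(t)$ is $S(f_i)/S(t)^2$. Also, $U\ge i/2$ and $k-U\ge(k-i)/2$ there. Hence

$$I(i,i+1)\ge\frac{i(k-i)\sinh d_i}{4S(f_i)S(f_{i+1})}.$$

Consider any $r\ge1$ wide gaps, of total length $\ell$. Their left endpoints are at least one unit apart, so the values of $S$ at these points sum to at most $2k$ and have geometric mean at most $2k/r$. The same holds for the right endpoints. The $j$th smallest of the numbers $i(k-i)$ is at least $kj/4$, so their geometric mean is at least $kr/(4e)$. The inequality of arithmetic and geometric means now gives, for the sum over these gaps,

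$$\sum_iI(i,i+1)\ge\frac{c\,r^4e^{\ell/r}}{k}.\tag{9}$$

Suppose that a pair with $\Delta_{ab}\ge M$ spans $r\le\kappa$ wide gaps. These have total length at least $M-k\ge4k$. Since $r^4e^{(M-k)/r}$ is decreasing for $r\le k$, and since $k\le3\kappa$, Eq. (9) gives $I(a,b)\ge c\kappa^3e^{M/\kappa}$. Lemma 3 then bounds the total backflow of all such pairs as required.

The only pair not yet covered is $\{1,k\}$, in the case that all $k-1$ gaps are wide and $f_k-f_1\ge M$. Let $B=B(1,k)$, which we may assume is positive. The scores are distinct and the excess is positive, so $p_i>p_{i+1}$ for some $i$. Take $t$ in gap $i$. Every positive term in Eq. (4) then comes from a pair that also spans a neighboring gap. So by Eq. (5), for some neighboring gap $j$,

$$e^{d_i+d_j}\le G/B.$$

Let $\ell$ be the total length of the other $\kappa-1$ gaps. Lemma 3 and Eq. (9) give

$$e^\ell\le\left(\frac{CG}{\kappa^3B}\right)^{\kappa-1},$$

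which is trivially true if $\kappa=1$. Multiplying these two bounds, we get $e^M\le\kappa^3\big(CG/(\kappa^3B)\big)^\kappa$. Since $\kappa^{3/\kappa}$ is bounded, taking $\kappa$th roots shows that $B\le C\kappa^{-3}e^{-M/\kappa}G$. ■

THEOREM 4 *Let $\delta\le e^{-3}$ and $k\ge3$. Then, with absolute implied constants,*

$$R_k(\delta)=\begin{cases}\Theta\big(\delta^{1/(k-1)}/k^3\big)&\text{if }k\le\ln(1/\delta),\\[2pt]\Theta\big(1/\ln^3(1/\delta)\big)&\text{otherwise.}\end{cases}$$

**Proof:** Let $\Lambda=\ln(1/\delta)$. In Lemma 4 we now have $E\ge s^{-(k-2)}$, so $\mathrm{opt}(D)\le Cs^{k-1}$. Taking $s=c\,\delta^{1/(k-1)}$ proves the first lower bound. The second follows by using only $\lfloor\Lambda\rfloor$ labels.

Theorem 1 with $M=\Lambda/2$ gives $R(\delta)=O(\Lambda^{-3})$. This proves the upper bounds when $k>\Lambda/16$, since $\delta^{1/(k-1)}$ is then bounded below by a constant.

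For $k\le\Lambda/16$, let

$$M=\frac{k-2}{k-1}\Lambda-3\ln k\ \ge\ 5k.$$

The bound of Lemma 5 also holds for systems with fewer than $k$ labels. Indeed, $\kappa^{-3}e^{-M/\kappa}$ is increasing for $\kappa\le M/3$, and a balanced vector on at most two labels has no excess. So Lemma 1 gives

$$R_k(\delta)\le4\delta e^M+Ck^{-3}e^{-M/(k-2)}.$$

Finally, $\delta e^M=\delta^{1/(k-1)}/k^3$ and $e^{-M/(k-2)}\le27\,\delta^{1/(k-1)}$. ■

## 7. Concluding Remarks

We have determined how much ranking loss AdaBoost.MR can incur on data that can be ranked almost perfectly. Its limiting loss goes to zero with the noise, uniformly in the number of labels, but very slowly. To guarantee a limiting loss of $\epsilon$ from the noise level alone, that level must be as small as $\exp\big(-(1+o(1))(4\pi^2/\epsilon)^{1/3}\big)$. The cause is the use of unbounded confidence with a steep loss: a rare example that contradicts a confident prediction gains enough weight to overturn comparisons between other labels.

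Our results concern the worst case in the limit of many rounds, and the constant $4\pi^2$ is asymptotic. We do not know whether stopping early can avoid the effect in general. The exact constants in Theorems 3 and 4 also remain open.

## Appendix A

## Constructing the Training Set

In this appendix, we complete the proof of Theorem 2, keeping its notation. We call a quantity *negligible* if it is $O(k^{-j})$ for every fixed $j$, uniformly over $\rho\in[\Lambda/2,2\Lambda]$.

We first break the ties. Let $\tau=e^{-\sqrt\Lambda}$, which is negligible. Let $g$ agree with $f$, except that $g_1=f_1+\tau$ and $g_k=f_k-\tau$. Then $g$ reverses every end pair by a margin of $\tau$.

Give $Y^\circ$ the weight $e^{-\rho}$. Under $g$, it carries flow $e^{-2\tau}$ from $k$ to $1$. Each of its other pairs carries at most $e^{-\rho/2}$, because labels up to $k/2$ lie below the midpoint of the scores and the rest lie above it. So its vector $z$ of net outflows differs negligibly from $\mathbf e_k-\mathbf e_1$.

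Let $L'$ be the Laplacian with edge weights $e^{g_i-g_j}$ for $i<j$, and let $p'$ be the solution with sum zero of $L'p'=z$. The entries of $L'-L$ are negligible. Both graphs contain the path $1,2,\dots,k$ with edge weights at least $1/2$, so their nonzero eigenvalues are at least $k^{-2}$. It follows that $\|p\|=O(k^2)$. The identity

$$L'(p'-p)=z-(\mathbf e_k-\mathbf e_1)+(L-L')p$$

then shows that $p'-p$ is negligible.

We claim that $p'$ is nondecreasing. Divide the labels into the groups $\{2,\dots,k_0\}$ and $\{k+1-k_0,\dots,k-1\}$, with each remaining label forming its own group. Both $L'$ and $z$ are invariant under permutations within a group, so $p'$ is constant on groups. Since $S\le k/2$, the vector $p$ increases by at least $k^{-3}$ from one group to the next. So $p'$ increases by at least $k^{-3}/2$, proving the claim.

We may therefore give $V_i$ the weight $p'_{i+1}-p'_i$. The net inflow due to these sets is $L'p'=z$, so $g$ is exactly balanced.

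We next choose $\rho$. Let

$$G'=\sum_ii(k-i)(p'_{i+1}-p'_i),\qquad\lambda=\frac{k^2e^{-\rho}}4.$$

These are the total pair weights of the nested sets and of $Y^\circ$. The difference $G'-G$ is negligible, so $1\le G'=O(\Lambda^3)$ by Eqs. (7) and (8). The ratio $G'/\lambda$ is continuous in $\rho$. It is less than $m-1$ at $\rho=\Lambda/2$ and greater than $m-1$ at $\rho=2\Lambda$. Choose $\rho$ so that it equals $m-1$. Then $\rho=\Lambda+O(\ln\Lambda)$.

The numbers $i(k-i)(p'_{i+1}-p'_i)/\lambda$ now sum to $m-1$. Round each of them up or down so as to preserve the sum, and take that many copies of $V_i$, together with one copy of $Y^\circ$. After multiplication by $m\lambda=(1+o(1))G$, the empirical weight of each pair $(i,j)$ with $i<j$ differs from its weight before rounding by at most $k\lambda$. The weights of the other pairs are unchanged. This gives the stated weights of the end pairs.

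Finally, consider the exponential loss with these rescaled weights. Its gradient at $g$ has norm at most $k^{O(1)}\lambda\le k^{O(1)}m^{-1/2}$. Within distance one of $g$, its Hessian dominates the Laplacian of the connected graph that joins labels in consecutive groups with weight $\Omega(k^{-3})$. So in this neighborhood the loss is strongly convex, with modulus $k^{-O(1)}$, in all directions with sum zero. By convexity, it has a unique minimizer up to an additive constant, at distance at most $k^{O(1)}m^{-1/2}$ from $g$. For large $m$ this distance is less than $\tau/3$, so the minimizer strictly reverses every end pair. ■

## Appendix B

## An Example with Equally Spaced Scores

In this appendix, we prove Lemma 4. Let $\kappa=k-2$, and name the labels $*,0,1,\dots,\kappa$, in this order. Set $f_i=iH$ and $f_*=\tau$. Give weight $1$ to each of the sets $\{*\}$ and $\mathcal Y-\{\kappa\}$, and give weight $\nu_i$ to the set $\{i,\dots,\kappa\}$ for $0\le i\le\kappa$.

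The vector $f$ is balanced if the net inflows at $*$ and $0$ are equal, and the net flow into $\{j,\dots,\kappa\}$ is zero for $1\le j\le\kappa$. These are $\kappa+1$ linear equations in the $\nu_i$. We first solve them for $\tau=0$.

Let $E'=\sum_{d=1}^\kappa\psi(dH)$. Since $\psi(dH)\le s^d$, we have $E'\le1/99$. Also, $E\ge1$. Only the sets $\{*\}$ and $\{0,\dots,\kappa\}$ distinguish $*$ from $0$, so the first equation reads

$$1+E-\nu_0(1+E')=\nu_0-1.$$

Thus $\nu_0=(2+E)/(2+E')$, which lies between $E/3$ and $3E/2$.

The two sets of weight $1$ carry a flow out of $\{j,\dots,\kappa\}$ equal to

$$\sum_{d=j}^\kappa\psi(-dH)+\sum_{d=\kappa-j+1}^\kappa\psi(-dH)+\psi(-\kappa H).$$

By monotonicity of $\psi$, this lies between $E$ and $3E$. The set of weight $\nu_0$ carries at most $\nu_0E'\le E/2$ in the opposite direction. So the remaining equations have the form

$$\sum_{i=1}^\kappa A_{ji}\nu_i=b_j,\qquad E/2\le b_j\le3E.$$

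Here $A_{ji}$ is the sum of $\psi(f_b-f_a)$ over the labels $a<\min(i,j)$ and $b\ge\max(i,j)$, with $*$ counted as a second copy of $0$.

At most $2d$ pairs of length $dH$ cross the $j$th cut, and each of them crosses $d-1$ other cuts. Therefore

$$s\le A_{jj}\le2\sum_{d\ge1}ds^d\le3s,\qquad\sum_{i\ne j}A_{ji}\le2\sum_{d\ge2}d(d-1)s^d\le\frac s{20}.$$

The matrix $A$ is strictly diagonally dominant, and hence invertible. The equation for an index $j\ge1$ that maximizes $|\nu_j|$ shows that this maximum is at most $4E/s$. Every equation then gives

$$\nu_j\ge\frac{E/2-E/5}{3s}=\frac E{10s}.$$

So at $\tau=0$ the full system is nonsingular and its solution is positive. Its coefficients are continuous in $\tau$. For small $\tau>0$, it therefore has a solution whose entries are within a factor of two of those just found.

The total pair weight is

$$2(k-1)+\sum_{i=0}^\kappa(i+1)(\kappa+1-i)\,\nu_i=\Theta(k^3E/s),$$

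and dividing by it gives a distribution. The order $*,0,\dots,\kappa$ makes mistakes only on the two sets of weight $1$, so $\mathrm{opt}(D)=O(s/(k^2E))$. The minimizer $f$ strictly reverses the pair $(*,0)$. This pair has weight $\nu_0=\Omega(E)$ before normalization, and hence $\Omega(s/k^3)$ after it. ■
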